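# SAFE ONLINE BIDDING FROM LOGGED CONTEXTS: OPTIMAL TRADE-OFFS BETWEEN REGRET, ROI VIOLATION AND SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online bidding with a hard budget and a return-on-investment (ROI) constraint, without Slater's condition. Guo et al. (2026) bound the expected anytime ROI violation by the cumulative error $\mathcal E$ of their regression oracles, assuming that the context distribution is known. We determine how much data replaces this knowledge. Our algorithm, ReLOB, reads $n\ge0$ logged contexts once and competes with all context-dependent policies. If the bidder can abstain, regret $R\gtrsim\sqrt T$ over $T$ rounds comes with violation $\Theta\big(T^2/(R(n+T))\big)$, apart from oracle terms. Without abstention the rate is $\Theta\big(T\sqrt{\log(T/R)/(n+T)}\big)$. In both cases we prove lower bounds that match up to constants. Thus, with abstention, $T^{3/2}/\mathcal E$ contexts are necessary and sufficient for violation $O(\mathcal E)$ at regret $O(\sqrt T)$, for $1\le\mathcal E\le\sqrt T$. We also replace $\mathcal E$ in the violation bound by a quantity that can be polynomially smaller. For first-price auctions with $n$ logged auctions, this lowers the violation from $\tilde O(T/\sqrt{n+T})$ to the optimal $\tilde\Theta(T^{3/2}/(n+T))$.

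## 1 INTRODUCTION

An autobidder must collect as much value as it can without exceeding its budget or falling below a target ROI. The ROI constraint is the harder of the two. Profitable impressions subsidize unprofitable ones, and the available subsidy depends on the mix of traffic. When the target leaves little slack, a small error about that mix can change the optimal policy completely.

The L2FOB framework of Guo et al. (2026) handles both constraints without Slater's condition. Its main theorem states regret $O(\mathcal E_r+(\nu^*/\rho)\mathcal E_c)$ against the best fixed bid and anytime violation $O(\mathcal E_r+\mathcal E_c)$. Here $\mathcal E_r,\mathcal E_c$ are cumulative oracle errors, $\rho$ is the per-round budget, and $\nu^*$ is the optimal per-round reward. This violation bound falls below $\sqrt T$ when the oracles are accurate, but the algorithm needs exact expectations over the context distribution. Other Slater-free guarantees for stochastic constraints are of order $\sqrt T$ or larger (Feng et al., 2023; Guo et al., 2025; Yu et al., 2026; Ben Yahmed, 2026). An advertiser typically has a long log of past traffic and no exact distribution. This raises a question:

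*What are the best regret and ROI guarantees when the context distribution is available only through $n$ samples?*

We answer it with **ReLOB** (Rehearsed Look-ahead Online Bidding). Our contributions are the following.

- **Problem formulation.** The context distribution is unknown, and the benchmark is the best randomized context-dependent policy. Oracle errors are charged only at submitted bids.
- **Algorithm design.** ReLOB hides each real auction among logged contexts and runs its virtual queues on all of them. A barrier potential keeps the queues bounded on every sample path. A small tilt of the ROI queue absorbs relative estimation errors.
- **Theoretical guarantees.** Theorems 1 and 2 determine the trade-off between regret, violation and sample size up to constants. With abstention, the violation decays as $1/n$, faster than the $1/\sqrt n$ rate at which a mean can be estimated. We also show that hard stopping costs $\Omega((\nu^*/\rho)\sqrt B)$ regret for budget $B$. This term must be added to the bound of Guo et al. (2026) when the oracle errors are small.

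## 2 MODEL AND PRELIMINARIES

**Bidding with logged contexts.** In round $t\in[T]$, where $T\ge2$, the bidder sees a context $v_t$ drawn independently from an unknown distribution $P$ and submits a bid $b_t$. The admissible bids may depend on the context. The mean reward and cost are $r(v_t,b_t),c(v_t,b_t)\in[0,1]$. The bidder pays $c_t\in[0,1]$, whose conditional mean is $c(v_t,b_t)$. The budget is $B=\rho T\in[1,T]$, and bidding ends at

$$\tau=\min\Big\{t:\sum_{s\le t}c_s\ge B\Big\}\wedge T .$$

The stopping rule of Guo et al. (2026) is the case $c_t=c(v_t,b_t)$. For an ROI target $\gamma>0$, put $g=\gamma c-r$ and $G=\max\{1,\gamma\}$, so that $|g|\le G$.

The bidder also holds a *log* of $n\ge0$ further independent draws from $P$, with no rewards or costs attached. We write

$$m=1+\lfloor n/T\rfloor\ \ge\ \frac{n+T}{2T},\qquad N=mT .$$

A *null bid* is a known bid $\bot$ with $r(\cdot,\bot)=c(\cdot,\bot)=0$. It models abstention. Since $g(\cdot,\bot)=0$, it does not imply Slater's condition. We treat the problem both with and without it.

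**Baseline and metrics.** A policy $\pi$ maps contexts to distributions over bids. With $v\sim P$ and $b\sim\pi(v)$, let

$$\nu^*=\sup_\pi\big\{\mathbb E[r(v,b)]:\ \mathbb E[c(v,b)]\le\rho,\ \mathbb E[g(v,b)]\le0\big\}.\tag{1}$$

We assume that some policy is feasible. Fixed bids are special policies. Following Guo et al. (2026), we measure

$$\mathrm{Regret}(T)=T\nu^*-\mathbb E\sum_{t\le\tau}r(v_t,b_t),\qquad \mathrm V_{\rm ROI}(t)=\mathbb E\sum_{s\le t\wedge\tau}g(v_s,b_s).$$

**Oracles.** Let $\mathcal F_{t-1}$ contain everything used or observed before round $t$, together with the estimates for round $t$. The context $v_t$ and the unread log entries are independent of $\mathcal F_{t-1}$.

**Assumption 1.** *Before round $t$, oracles supply functions $\hat r_t,\check c_t$ with values in $[0,1]$ and $\check g_t$ with values in $[-G,G]$. They vanish at the null bid if there is one. With probability at least $1-p$, we have $\hat r_t\ge r$, $\check c_t\le c$ and $\check g_t\le g$ everywhere and in every round.*

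We charge errors along the submitted bids. For $\kappa\ge0$, let

$$\mathcal D_r=\mathbb E\sum_{t\le\tau}(\hat r_t-r)^+(v_t,b_t),\qquad \mathcal D_c=\mathbb E\sum_{t\le\tau}(c-\check c_t)^+(v_t,b_t),$$

$$\mathcal D_g^\kappa(t)=\mathbb E\sum_{s\le t\wedge\tau}\big(g-\check g_s-\kappa|\check g_s|\big)^+(v_s,b_s).$$

The last quantity counts only the error beyond a relative tolerance $\kappa$.

Guo et al. (2026) assume estimators that, with probability $1-p$, have uniform errors at most $\varepsilon_t^r,\varepsilon_t^c$. They set $\mathcal E_r=\sum_t\varepsilon^r_t$ and $\mathcal E_c=\sum_t\varepsilon_t^c$. Clip their confidence bounds to $[0,1]$, set them to zero at $\bot$, and take $\check g_t=\gamma\check c_t-\hat r_t$. Then Assumption 1 holds, and

$$\mathcal D_r\le2\mathcal E_r+pT,\qquad \mathcal D_c\le2\mathcal E_c+pT,\qquad \mathcal D_g^\kappa(t)\le\mathcal D_r+\gamma\mathcal D_c.\tag{2}$$

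## 3 THE REHEARSED BIDDING ALGORITHM

ReLOB keeps two signed queues $Q=(Q_\rho,Q_\gamma)$. In round $t$, a context $u$ and a bid $b$ move them by

$$\Delta_t(u,b)=\Big(\check c_t(u,b)-\rho,\ \ \frac{\check g_t(u,b)+\kappa|\check g_t(u,b)|}{2G}\Big).$$

Fix a tolerance $\alpha\in(0,1/2]$. The tilt $\kappa$ and the potentials $\Phi_0,\dots,\Phi_N$ are chosen in one of two ways.

*Barrier version (with a null bid).* Take $\kappa=\alpha$ and any positive $\bar\nu\ge\nu^*$. The choice $\bar\nu=1$ is always valid. Let

$$\Phi_j(Q)=2\bar\nu\,(N+1-j)\Big(\frac1{1/\alpha-Q_\rho}+\frac1{1/\alpha-Q_\gamma}\Big)\tag{3}$$

if both queues are below $1/\alpha$, and $\Phi_j(Q)=+\infty$ otherwise.

*Exponential version (no null bid needed).* Take $\kappa=0$, $L=\ln(3+1/\alpha)$, $\eta_\gamma=\sqrt{L/N}$ and $\eta_\rho=\min\{1,\sqrt{L/(\rho N)}\}$. Let

$$\Phi_j(Q)=\alpha N\Big(e^{\eta_\rho Q_\rho-\eta_\rho^2\rho j}+e^{\eta_\gamma Q_\gamma-\eta_\gamma^2j}\Big).\tag{4}$$

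---

**Algorithm 1** Rehearsed Look-ahead Online Bidding (ReLOB)

Set $Q(0)=(0,0)$. For $t=1,\dots,T$:

1. **Estimates.** Obtain $\hat r_t,\check c_t,\check g_t$ and hold them fixed during the round.
2. **Rehearsal list.** Take $m-1$ unread log entries and insert $v_t$ at a uniformly random position. Index the list as $(u_j)_{j\in J_t}$, where $J_t=\{(t-1)m+1,\dots,tm\}$.
3. **Look-ahead decisions.** For $j\in J_t$ in increasing order, choose
$$a_j\in\arg\max_b\ \Big\{\hat r_t(u_j,b)-\Phi_j\big(Q(j-1)+\Delta_t(u_j,b)\big)\Big\}\tag{5}$$
and set $Q(j)=Q(j-1)+\Delta_t(u_j,a_j)$. At the position of $v_t$, submit $b_t=a_j$.
4. **Feedback.** Update the oracles. Stop if $\sum_{s\le t}c_s\ge B$.

---

As for L2FOB, we assume that the maximum is attained. Ties are broken by a fixed measurable rule that ignores the position of $v_t$.

- **Rehearsal.** L2FOB averages the constraints over $P$ with the bid held fixed. ReLOB averages the decisions it would make on other contexts. The queues cannot tell which context is real, so their average increment is unbiased for the submitted bid. We borrow this device from the replica constructions of Hartline et al. (2011) and Dughmi et al. (2017) in mechanism design.
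- **Look-ahead potentials.** Evaluating the queues after a candidate bid is the idea behind L2FOB. Rule (5) applies it to signed queues, which lets profitable contexts pay for unprofitable ones. The barrier (3) is proportional to the remaining reward divided by the remaining allowance. Its decay over time pays for the caution needed near the boundary, which is why no logarithm appears. The potential (4) follows the exponential designs of Sinha & Vaze (2024), Yu et al. (2026) and Aggarwal (2026).

## 4 MAIN RESULTS AND PROOFS

**Theorem 1.** *Under Assumption 1, the following hold for every $n\ge0$, $\alpha\in(0,1/2]$ and $t\in[T]$.*

*(a) If there is a null bid, the barrier version satisfies*

$$\mathrm{Regret}(T)\le\mathcal D_r+\frac{\nu^*}{\rho}\Big(\mathcal D_c+\sqrt{2B}+\frac1{\alpha m}\Big)+10\alpha\bar\nu T+pT,$$

$$\mathrm V_{\rm ROI}(t)\le\mathcal D^\alpha_g(t)+\frac{2G}{\alpha m}+2GpT .$$

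*(b) With or without a null bid, the exponential version satisfies*

$$\mathrm{Regret}(T)\le\mathcal D_r+\frac{\nu^*}{\rho}\Big(\mathcal D_c+\sqrt{2B}+2\sqrt{\frac{LB}m}+\frac Lm\Big)+2\alpha T+pT,$$

$$\mathrm V_{\rm ROI}(t)\le\mathcal D^0_g(t)+4G\sqrt{\frac{LT}{m}}+2GpT .$$

The sampling terms do not depend on the size of the context space or the bid set. The next theorem applies to all algorithms, including those that read the whole log in advance.

**Theorem 2.** *Let $\gamma=1$. In (a) and (b), let $n\ge0$, $B=T$ and $\sqrt T\le R\le T/400$, and let $r,c$ be known.*

*(a) There are three first-price instances with a null bid such that regret at most $R$ on all of them forces, on one of them,*
$$\mathrm V_{\rm ROI}(T)\ge\frac{T^2}{12800\,R\,(n+T)}.$$

*(b) There are two instances without a null bid such that regret at most $R$ on both forces, on one of them,*
$$\mathrm V_{\rm ROI}(T)\ge\frac T{32}\sqrt{\frac{\ln(T/(4R))}{n+T}}.$$

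*(c) For every integer $1\le B\le T/2$ and every $\nu\in[\rho,1]$, there is an instance with $\nu^*=\nu$ on which every algorithm has regret at least $(\nu^*/\rho)\sqrt B/7$, even if it knows $P$, $r$ and $c$.*

*(d) Suppose $P$ is known and one of the two oracles has uniform error $\varepsilon\le1/2$ in each round. In the worst case, a reward error forces regret $\Omega(\varepsilon T)$. A cost error with $\varepsilon\le\rho\le\min\{\nu^*,1/2\}$ forces regret $\Omega((\nu^*/\rho)\varepsilon T)-1$. Either error forces violation $\varepsilon T/4$ for algorithms with regret at most $T/4$.*

Let $V^*(R,n)$ be the smallest worst-case value of $\max_t\mathrm V_{\rm ROI}(t)$ among algorithms with worst-case regret at most $R$, for exact oracles and $\gamma=\rho=1$.

**Corollary 1.** *With universal constants, for all $n\ge0$,*

$$V^*(R,n)=\begin{cases}\Theta\Big(\dfrac{T^2}{R\,(n+T)}\Big)&\text{with a null bid, for }8\sqrt T\le R\le T/400,\\[3mm] \Theta\Big(T\sqrt{\dfrac{\ln(T/R)}{n+T}}\Big)&\text{in general, for }8\sqrt{T\ln T}\le R\le T/400.\end{cases}$$

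**Remark 1 (Samples that replace the distribution).** Treat $\rho,\gamma$ as constants, let $p\le1/T$, and suppose $1\le\mathcal E:=\mathcal E_r+\mathcal E_c\le\sqrt T$. Apply Theorem 1 with $\alpha=T^{-1/2}$, together with (2) and Theorem 2. The worst-case number of contexts needed for regret $O(\sqrt T)$ and anytime violation $O(\mathcal E)$ is

$$n+T=\Theta(T^{3/2}/\mathcal E)\ \text{ with a null bid},\qquad n+T=\Theta(T^2\ln T/\mathcal E^2)\ \text{ in general}.$$

With a null bid and $\mathcal E\ge\sqrt T$, no log is needed for regret and violation $O(\mathcal E)$.

**Remark 2 (Comparison with L2FOB).** If $P$ is known, the bidder can generate its own log. Theorem 1(b) with $\alpha=1/T$, $m\ge LT$ and $p\le 1/T$ then gives regret

$$O\big(1+\mathcal E_r+(\nu^*/\rho)(\mathcal E_c+\sqrt B)\big)$$

against all policies, and violation $O(1+\mathcal E_r+\mathcal E_c)$. The term $\sqrt B$ is dominated whenever $\mathcal E_c\gtrsim\sqrt B$, as in all three instantiations of Guo et al. (2026).

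It cannot be omitted in general. For $\nu=\rho=1/2$, the instance of Theorem 2(c) lies in their model and has an optimal fixed bid. With $\varepsilon_t^r=\varepsilon_t^c=T^{-3/4}$, their stated regret bound would be $O(T^{1/4})$, whereas every algorithm has regret $\Omega(\sqrt T)$. Their proof uses $\sum_{t\le\tau}c(v_t,b_t)\ge B$, which fails when budget is left over at time $T$.

### 4.1 Proof of Theorem 1

It suffices to treat $p=0$. To see this, consider a modified oracle that returns $(r,c,g)$ from the first round in which an inequality of Assumption 1 fails. The modified run agrees with the original before that round and has no errors afterwards. Its $\mathcal D$ terms are therefore no larger. The two runs differ with probability at most $p$, which changes the regret by at most $pT$ and the violation by at most $2GpT$.

The first lemma connects the rehearsals to the real auction.

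**Lemma 1.** *Let $f_t$ be a bounded $\mathcal F_{t-1}$-measurable function of a context and a bid. On $\{t\le\tau\}$,*

$$\mathbb E\big[f_t(v_t,b_t)\mid\mathcal F_{t-1},(u_j)_{j\in J_t}\big]=\frac1m\sum_{j\in J_t}f_t(u_j,a_j).$$

*Proof.* Given $\mathcal F_{t-1}$ and the position of $v_t$, the list has law $P^m$. Hence the position is uniform given $\mathcal F_{t-1}$ and the list. The bids $(a_j)_{j\in J_t}$ are determined by $\mathcal F_{t-1}$ and the list. ∎

Since $\{t\le\tau\}\in\mathcal F_{t-1}$, this identity can be summed in expectation up to any time $t\wedge\tau$.

The key lemma says that, in every state, some policy earns nearly the benchmark reward after paying for its drift. Let $\Delta(u,b)$ be defined like $\Delta_t(u,b)$ with the true $c$ and $g$. The proof is in Appendix C.1.

**Lemma 2.** *Let $\pi$ be feasible in (1) with value $\nu$. In either version, for every $j\in[N]$ and every $Q$ with $\Phi_{j-1}(Q)<\infty$, there is a policy $\pi'$ such that*

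$$\mathbb E_{u\sim P,\ b\sim\pi'(u)}\big[r(u,b)-\Phi_j(Q+\Delta(u,b))\big]\ \ge\ (1-2\kappa)\nu-\Phi_{j-1}(Q).$$

Fix such a $\pi$. The map $x\mapsto x+\kappa|x|$ is increasing, so $\Delta_t\le\Delta$ in each coordinate. Also $\hat r_t\ge r$, and $\Phi_j$ is nondecreasing in each queue. For every context, the maximum in (5) is therefore at least the true objective of any bid.

Given $\mathcal F_{t-1}$ and the earlier entries of the list, $u_j$ has law $P$. By Lemma 2, the conditional mean of

$$\hat r_t(u_j,a_j)-\Phi_j(Q(j))+\Phi_{j-1}(Q(j-1))$$

is at least $(1-2\kappa)\nu$. In particular, all potentials are integrable, by induction. Summing up to $\theta=t\wedge\tau$ and applying Lemma 1 gives

$$\mathbb E\sum_{s\le\theta}\hat r_s(v_s,b_s)\ \ge\ (1-2\kappa)\nu\,\mathbb E[\theta]+\frac{\mathbb E[\Phi_{m\theta}(Q(m\theta))]-\Phi_0(0)}m .\tag{6}$$

**Lyapunov stability.** We next bound the queues.

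**Lemma 3.** *Let $\theta=t\wedge\tau$. In the barrier version, both queues always stay below $1/\alpha$. In the exponential version,*

$$\mathbb E[Q_\gamma(m\theta)^+]\le2\sqrt{LN},\qquad \mathbb E[Q_\rho(m\theta)^+]\le2\sqrt{L\rho N}+L.$$

*Proof.* The null bid increases neither queue. The barrier version therefore always has a bid with finite objective, and it never crosses the barrier.

In the exponential version, (6) gives $\mathbb E[\Phi_{m\theta}(Q(m\theta))]\le2\alpha N+N$. If $A$ is either exponent in (4) at step $m\theta$, then $\mathbb E[e^{A^+}]\le1+\mathbb E[e^A]\le e^L$. Jensen's inequality gives $\mathbb E[A^+]\le L$. Thus

$$\mathbb E[Q_\gamma(m\theta)^+]\le L/\eta_\gamma+\eta_\gamma N,\qquad\mathbb E[Q_\rho(m\theta)^+]\le L/\eta_\rho+\eta_\rho\rho N.$$

Substitute the values of $\eta_\gamma$ and $\eta_\rho$. When $\eta_\rho=1$, use $\rho N\le\sqrt{L\rho N}$. ∎

**Constraint violation.** Write

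$$g=(\check g_s+\kappa|\check g_s|)+(g-\check g_s-\kappa|\check g_s|).$$

The first term is $2G$ times the increment of the ROI queue. Lemma 1 gives

$$\mathrm V_{\rm ROI}(t)\le\frac{2G}m\,\mathbb E[Q_\gamma(m\theta)]+\mathcal D^\kappa_g(t).$$

Lemma 3 and $N=mT$ now yield both violation bounds.

**Regret before and after stopping.** Take $\theta=\tau$ in (6) and drop the nonnegative final potential:

$$T\nu-\mathbb E\sum_{t\le\tau}r(v_t,b_t)\le\mathcal D_r+2\kappa\nu T+\frac{\Phi_0(0)}m+\nu\,\mathbb E[T-\tau].\tag{7}$$

The two middle terms sum to at most $10\alpha\bar\nu T$ in the barrier version, since $\Phi_0(0)=4\alpha\bar\nu(N+1)$. They sum to $2\alpha T$ in the exponential version.

It remains to bound $\mathbb E[T-\tau]$. If $\tau<T$, then $\sum_{t\le\tau}c_t\ge\rho T$. Hence, on every sample path,

$$\rho(T-\tau)\le\Big(\sum_{t\le\tau}(c_t-\rho)\Big)^+ .$$

Let $\bar c_t=\frac1m\sum_{j\in J_t}c(u_j,a_j)$. Then

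$$\sum_{t\le\tau}(c_t-\rho)=\sum_{t\le\tau}(c_t-\bar c_t)+\frac1m\sum_{t\le\tau}\sum_{j\in J_t}(c-\check c_t)(u_j,a_j)+\frac{Q_\rho(m\tau)}m .$$

By Lemma 1, $\bar c_t$ is the conditional mean of $c_t$ given $\mathcal F_{t-1}$ and the list. The first sum is thus a stopped martingale with second moment at most $\mathbb E\sum_{t\le\tau}c_t^2\le B+1\le2B$. The second term is nonnegative and has mean $\mathcal D_c$, again by Lemma 1. Therefore

$$\rho\,\mathbb E[T-\tau]\le\sqrt{2B}+\mathcal D_c+\mathbb E[Q_\rho(m\tau)^+]/m .$$

Insert this and Lemma 3 into (7), and let $\nu\uparrow\nu^*$. This proves Theorem 1. ∎

## 5 INSTANTIATIONS AND COMPARISONS

### 5.1 First-Price Auctions

The context is a value $v\in[0,1]$, and the bids are $[0,v]\cup\{\bot\}$. The highest competing bid is independent of $v$, is i.i.d. with unknown CDF $F$, and is revealed after each round (Wang et al., 2023; Guo et al., 2026). Then

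$$r=(v-b)F(b),\qquad c=bF(b),\qquad g=h(v,b)F(b),\quad\text{where } h(v,b)=\gamma b-(v-b).$$

Suppose the log contains $n$ past auctions. We rehearse on their values and use their competing bids to estimate $F$. The factor $h$ is known, so a relative error in $F$ is a relative error in $g$. The tilt absorbs exactly this kind of error.

**Corollary 2.** *With the oracles of Appendix C.4, $\bar\nu=1$ and any $\alpha\in[T^{-1/2},1/2]$, the barrier version satisfies, for all $t\in[T]$,*

$$\mathrm{Regret}(T)=O(\alpha T)+\tilde O\big((1+\nu^*/\rho)\sqrt T\big),\qquad \mathrm V_{\rm ROI}(t)=O\Big(\frac{G\,T\ln^2(n+T)}{\alpha\,(n+T)}\Big).$$

Here $\tilde O$ hides powers of $\ln(n+T)$.

**Remark 3.** Given the same log and the exact value distribution, the L2FOB violation bound is $\tilde O(T/\sqrt{n+T})$. With $\alpha=T^{-1/2}$, ours is $\tilde O(T^{3/2}/(n+T))$. At $n=T^{3/2}$, this improves $T^{1/4}$ to a polylogarithm. The instances of Theorem 2(a) belong to this model, so the trade-off is optimal up to logarithms.

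### 5.2 Second-Price Auctions

Let the context be a pair $(v,d)\in[0,1]^2$ of value and competing bid, with arbitrary dependence. The log consists of such pairs. The two actions are to win, with $(r,c)=(v,d)$, and to lose, which is null. The oracles are exact.

The bidder does not see $d$ in advance, but can still implement (5). The objective of winning is nonincreasing and upper semicontinuous in $d$. At $d=0$ it is at least the objective of losing. Winning is therefore optimal on an interval $d\in[0,b]$, and bidding $b$ implements the rule when ties are won. The queue update needs $d$ only after a win.

Theorem 1(a) with $\alpha=T^{-1/2}$ and $T\ge4$ gives regret $O((1+\nu^*/\rho)\sqrt T)$ and anytime violation at most $4GT^{3/2}/(n+T)$. For comparison, Feng et al. (2023) obtain violation $O(\sqrt T\log T)$ without a log or a slack assumption.

### 5.3 Constrained Contextual Bandits

Under bandit feedback, confidence widths need only shrink along the played actions. The usual assumption bounds their sum of squares by some $U$ (Guo et al., 2025; Ben Yahmed, 2026). Cauchy–Schwarz then gives $\mathcal D_r,\mathcal D_c\le\sqrt{TU}+pT$.

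For $U=\tilde O(1)$ and $p\le1/T$, Theorem 1(b) with $n=0$ and $\alpha=1/T$ yields regret $\tilde O((1+\nu^*/\rho)\sqrt T)$ and anytime violation $\tilde O(\sqrt T)$. These are the known rates, obtained here with no access to $P$.

## 6 CONCLUSION

A finite log can replace knowledge of the context distribution in bidding under budget and ROI constraints, and we have determined the required size up to constants. The option to abstain improves the dependence on the sample size from $n^{-1/2}$ to $n^{-1}$. In first-price auctions it also brings the violation below the cumulative estimation error. Like the guarantees of L2FOB, ours concern the expected violation. The realized violation can still fluctuate on the scale $\sqrt T$.

## A RELATED WORKS

For constrained contextual bandits, Slivkins et al. (2023) obtain $\sqrt T$ rates under Slater's condition. Guo et al. (2025) remove that condition when the context distribution is known. Ben Yahmed (2026) adds gap-dependent regret bounds and discusses unknown distributions, with violation $\tilde O(\sqrt T)$.

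In online convex optimization without Slater's condition, Yu et al. (2026) prove $O(\sqrt T\log T)$ violation for stochastic constraints. Aggarwal (2026) proves the tight order $\sqrt{T\log T}$ for noisy constraint values. At $n=0$, parts (b) of our theorems are bidding counterparts of these results, and Theorem 2(b) uses the same kind of two-point test. Our main additions are the dependence on $n$, its faster rate under abstention, and the relative-error term.

Balseiro et al. (2023) and Faw et al. (2026) use historical samples for budget pacing and online allocation. Our question differs from theirs because it concerns a signed constraint with arbitrarily little slack.

Comparing a greedy potential rule with a scaled-down offline policy goes back to Devanur et al. (2011). In Lemma 2 the scaling depends on the queues and on the sign of $g$. The $\sqrt T$ gap to a fluid benchmark is well known in revenue management (see Bumpensanti & Wang, 2020). Theorem 2(c) records it in the present model, and Theorem 2(d) uses a standard hidden-arm argument.

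## B COMPARISON TABLE

The table treats $\rho$ and $\gamma$ as constants. Our rows use $\alpha=T^{-1/2}$, which gives regret $\tilde O(\mathcal E+\sqrt T)$.

| Reference | Setting | Access to $P$ | Benchmark | Anytime violation |
|---|---|---|---|---|
| Guo et al. (2026) | general | exact | fixed bid | $O(\mathcal E)$ |
| Theorem 1(b) | general | $n$ samples | all policies | $O\big(\mathcal E+T\sqrt{\ln T/(n+T)}\big)$ |
| Theorem 1(a) | null bid | $n$ samples | all policies | $\mathcal D_g^\alpha(t)+O\big(T^{3/2}/(n+T)\big)$ |
| Guo et al. (2026) | first-price, $n$ logged auctions | exact | fixed bid | $\tilde O(T/\sqrt{n+T})$ |
| Corollary 2 | first-price, $n$ logged auctions | $n$ samples | all policies | $\tilde O\big(T^{3/2}/(n+T)\big)$ |

## C DETAILED PROOFS

### C.1 Proof of Lemma 2

**Exponential version.** Take $\pi'=\pi$. The variable $Z=g/(2G)$ lies in $[-1/2,1/2]$ and has mean at most zero. Hoeffding's lemma gives $\mathbb E[e^{\eta_\gamma Z}]\le e^{\eta_\gamma^2}$. Since $c\in[0,1]$, $\mathbb E[c]\le\rho$ and $\eta_\rho\le1$,

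$$\mathbb E[e^{\eta_\rho(c-\rho)}]\le e^{-\eta_\rho\rho}\big(1+(e^{\eta_\rho}-1)\rho\big)\le e^{\eta_\rho^2\rho}.$$

Thus $\mathbb E[\Phi_j(Q+\Delta)]\le\Phi_{j-1}(Q)$, while $\mathbb E[r]=\nu$.

**Barrier version.** For $x>0$, let $q(x)=(x-1)^+/(x+1)$. Then $q(x)\in[0,1]$ and $1-q(x)\le2/x$. Write $z^-=\max\{-z,0\}$.

**Lemma 4.** *If $Z\in[-1,1]$ and $\mathbb E[Z^+]\le q(x)\,\mathbb E[Z^-]$, then $Z<x$ almost surely and $\mathbb E[1/(x-Z)]\le1/x$.*

*Proof.* If $x\le1$, then $Z\le0$ almost surely and both claims hold. If $x>1$, then $Z<x$ and

$$\frac1{x-Z}-\frac1x=\frac Z{x(x-Z)}\le\frac{Z^+}{x(x-1)}-\frac{Z^-}{x(x+1)} .$$

The right side has nonpositive mean. ∎

Let $x_\rho=1/\alpha-Q_\rho$ and $x_\gamma=1/\alpha-Q_\gamma$, which are positive. Put $q_\rho=q(x_\rho)$ and $q_\gamma=q(x_\gamma)$. The policy $\pi'$ draws $b\sim\pi(u)$ and applies two independent filters. A rejected bid is replaced by $\bot$.

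1. If $g(u,b)>0$, keep the bid with probability $q_\gamma\frac{1-\alpha}{1+\alpha}$. Otherwise keep it.
2. Keep the result with probability $q_\rho$.

Let $(Y,Z)\in[-1,1]^2$ be the resulting value of $\Delta$.

*ROI queue.* Feasibility of $\pi$ gives $\mathbb E_\pi[g^+]\le\mathbb E_\pi[g^-]$. By construction,

$$\mathbb E[Z^+]=\frac{q_\rho q_\gamma(1-\alpha)}{2G}\,\mathbb E_\pi[g^+],\qquad \mathbb E[Z^-]=\frac{q_\rho(1-\alpha)}{2G}\,\mathbb E_\pi[g^-].$$

Hence $\mathbb E[Z^+]\le q_\gamma\mathbb E[Z^-]$.

*Budget queue.* Let $Y_0$ be the cost after the first filter, minus $\rho$. Then $\mathbb E[Y_0]\le0$ and $Y_0\ge-\rho$, so $\mathbb E[Y_0^+]\le\mathbb E[Y_0^-]\le\rho$. After the second filter,

$$\mathbb E[Y^+]=q_\rho\mathbb E[Y_0^+],\qquad \mathbb E[Y^-]=q_\rho\mathbb E[Y_0^-]+(1-q_\rho)\rho\ge\mathbb E[Y_0^-].$$

Hence $\mathbb E[Y^+]\le q_\rho\mathbb E[Y^-]$.

*Drift.* Lemma 4 applies to both queues and gives

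$$\mathbb E[\Phi_j(Q+\Delta)]\le\Phi_j(Q)=\Phi_{j-1}(Q)-2\bar\nu\Big(\frac1{x_\rho}+\frac1{x_\gamma}\Big).$$

*Reward.* Each bid survives with probability at least $q_\rho q_\gamma\frac{1-\alpha}{1+\alpha}$. Since $r\ge0$,

$$\mathbb E_{\pi'}[r]\ge\nu\Big(1-2\alpha-\frac2{x_\rho}-\frac2{x_\gamma}\Big).$$

Subtract the drift bound from the reward bound and use $\bar\nu\ge\nu$. ∎

### C.2 Proof of Theorem 2

Let $M=n+T$. When $B=T$, the budget cannot end the process before round $T$.

**(a)** Put $a=400R/T\le1$ and $\delta=1/(8Ma^2)$. Since $R\ge\sqrt T$, we have $\delta\le1/8$.

Consider a first-price auction whose competing bid is always $1/4$, with ties won. The value is either *high*, $v=1$, or *low*, $v=1/2-\delta$.

- On a high value, every bid has $r\le3/4$ and $g\ge-1/2$.
- On a low value, every winning bid has $r\le1/4-\delta$ and $g\ge\delta$. Losing gives $r=g=0$.

The bid $1/4$ attains all four bounds.

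In instance $i\in\{0,1,2\}$, the probability $w_i$ of a high value has odds

$$o_i=\frac{w_i}{1-w_i}=2\delta e^{-ia}.$$

In particular $1-w_i\ge4/5$. Consider the policy that bids $1/4$ on all high values and on a fraction $e^{-ia}$ of low values, and otherwise abstains. It has $\mathbb E[g]=0$, so it is feasible.

Let $\omega$ be the sequence of all $M$ contexts, and let $P_i$ be its law. Let $Y_t(\omega)$ be the probability that the algorithm loses round $t$ if shown a low value, given the log and $v_1,\dots,v_{t-1}$. This function is the same in all three instances. Put $Y=\frac1T\sum_tY_t$ and $y_i=\mathbb E_i[Y]$. Because $v_t$ is independent of the past,

$$\mathrm{Regret}_i(T)\ge T(1-w_i)(\tfrac14-\delta)\big(y_i-(1-e^{-ia})\big),$$

$$\mathrm V_{{\rm ROI},i}(T)\ge T(1-w_i)\,\delta\,\big(1-e^{-ia}-y_i\big).\tag{8}$$

We have $(1-w_i)(1/4-\delta)\ge1/10$ and $10R/T=a/40$. The regret bounds in instances 0 and 2 therefore imply

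$$y_0\le a/40,\qquad y_2\le2a+a/40=81a/40 .$$

If $\omega$ contains $k$ high values, then $P_i(\omega)=o_i^k(1+o_i)^{-M}$. Using $o_0o_2=o_1^2$,

$$\frac{P_1(\omega)}{\sqrt{P_0(\omega)P_2(\omega)}}=\Big(1+\frac{o_0(1-e^{-a})^2}{(1+o_1)^2}\Big)^{M/2}\le e^{M\delta a^2}=e^{1/8}.$$

Since $Y\ge0$, Cauchy–Schwarz gives

$$y_1\le e^{1/8}\sqrt{y_0y_2}\le e^{1/8}\cdot\frac{9a}{40}\le0.26a.$$

Also $1-e^{-a}\ge0.63a$ for $a\le1$. By (8),

$$\mathrm V_{{\rm ROI},1}(T)\ge\tfrac45\cdot0.37\,T\delta a\ge\frac{T\delta a}4=\frac{T^2}{12800\,RM}.$$

**(b)** Put $\ell=\ln(T/(4R))\ge\ln100$ and $\delta=\frac12\sqrt{\ell/M}\le\frac12$. The contexts are $v=\pm1$, and there are two bids:

$$\text{high: } r=\tfrac12,\ c=\tfrac12+\tfrac v8;\qquad\text{low: } r=\tfrac14,\ c=\tfrac14+\tfrac{v-\delta}8 .$$

In instance 0, $\mathbb E[v]=0$ and always bidding high is feasible. In instance 1, $\mathbb E[v]=\delta$ and always bidding low is feasible.

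Let $y_i$ be the probability that the algorithm bids low in a uniformly random round of instance $i$. Then $\mathrm{Regret}_0(T)=Ty_0/4$, so $y_0\le e^{-\ell}$. Moreover, $\mathrm V_{{\rm ROI},1}(T)=T\delta(1-y_1)/8$.

The relative entropy of one context in instance 1 with respect to instance 0 is at most the $\chi^2$ divergence, which equals $\delta^2$. By data processing,

$$y_1\ell-\ln2\le\mathrm{kl}(y_1,y_0)\le M\delta^2=\ell/4 .$$

Hence $y_1\le1/2$, and the violation is at least $T\delta/16$, as claimed.

**(c)** Let $\xi_1,\dots,\xi_T$ be independent Bernoulli($\rho$) variables with sum $S$. Every non-null bid in round $t$ pays $\xi_t$.

- For $\nu=\rho$, let $v_t=\xi_t$ and $r=c=v$. Payments then equal mean costs.
- For $\nu>\rho$, use a single context with $r=\nu$ and $c=\rho$.

In both cases a fixed non-null bid is optimal and $\nu^*=\nu$. Any algorithm's expected reward is $\nu/\rho$ times its expected total payment, and that payment is at most $\min\{S,B\}$. Its regret is thus at least

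$$\frac\nu\rho\,\mathbb E[(B-S)^+]=\frac\nu{2\rho}\,\mathbb E|S-B|.$$

Let $\sigma^2=B(1-\rho)\ge B/2\ge1/2$. Then $\mathbb E(S-B)^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives

$$\mathbb E|S-B|\ge\frac{\sigma^3}{\sqrt{\mathbb E(S-B)^4}}\ge\sqrt{B/10}.$$

The claim follows because $2\sqrt{10}<7$.

**(d)** Use one context, noiseless feedback, a null bid and $4T$ other bids. All non-null bids share the same *ordinary* pair $(r,c)$, except for one *special* bid that differs by $\varepsilon$ in one coordinate. The oracle reports the ordinary pair for every non-null bid, with radius $\varepsilon$ in that coordinate.

Run the algorithm with no special bid. Some non-null bid is ever played with probability at most $1/4$. Make that bid special. The two runs agree until it is played, so with probability at least $3/4$ it is never played.

- *Reward error.* Take ordinary $(1/2,0)$ and special $(1/2+\varepsilon,0)$. The regret is at least $3\varepsilon T/4$.
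- *Cost error.* Take ordinary $(\nu,\rho+\varepsilon)$ and special $(\nu,\rho)$, so that $\nu^*=\nu$. Without the special bid, at most $B/(\rho+\varepsilon)+1$ rounds earn reward. No round earns more than $\nu$, so the regret is at least $\frac34\big(\frac{\nu\varepsilon T}{2\rho}-1\big)$.
- *Violation.* Take $B=T$, special $(1/2,1/2)$, and ordinary $(1/2-\varepsilon,1/2)$ or $(1/2,1/2+\varepsilon)$. Regret at most $T/4$ requires at least $T/2$ non-null bids in expectation. At most $T/4$ of them are special in expectation. Each ordinary bid has $g=\varepsilon$, so the violation is at least $\varepsilon T/4$. ∎

### C.3 Proof of Corollary 1

The lower bounds are Theorem 2(a) and (b).

With a null bid, take $\bar\nu=1$ and $\alpha=R/(20T)$. Theorem 1(a) gives regret at most $\sqrt{2T}+20T/R+R/2\le R$ and violation at most $80T^2/(R(n+T))$.

In general, take $\alpha=R/(4T)$. In the stated range, $L=\Theta(\ln(T/R))$ and $L\le\ln T$. Theorem 1(b) gives regret at most $\sqrt{2T}+2\sqrt{T\ln T}+\ln T+R/2\le R$ and violation at most $4T\sqrt{2L/(n+T)}$. ∎

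### C.4 Proof of Corollary 2

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), specialized to half-lines. For the empirical CDF $\hat F$ of $k$ i.i.d. samples, with probability at least $1-2\delta$, every $b$ satisfies

$$|\hat F(b)-F(b)|\le2\sqrt{\max\{\hat F(b),F(b)\}\,\frac{\ln(2k+1)+\ln(4/\delta)}k}.$$

**Oracles.** In round $t$, let $\hat F_t$ be the empirical CDF of the $k_t=n+t-1$ available competing bids. Set $p=(n+T)^{-2}$ and

$$\chi_t=\min\Big\{1,\frac{4\ln(8T(2k_t+1)/p)}{k_t}\Big\},\qquad H=\sum_{t\le T}\chi_t=O\Big(\frac{T\ln^2(n+T)}{n+T}\Big).$$

If $k_t=0$, take $\chi_t=1$ and $\hat F_t=0$. Note that $pT\le H$.

Apply the cited inequality with $\delta=p/(2T)$ and take a union bound over $t$. With probability at least $1-p$, we have $|\sqrt{\hat F_t}-\sqrt F|\le\sqrt{\chi_t}$ everywhere and for all $t$. Call this the good event.

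Define $\sqrt{F_t^\pm}$ by clipping $\sqrt{\hat F_t}\pm\sqrt{\chi_t}$ to $[0,1]$, and let

$$\hat r_t=(v-b)F_t^+(b),\qquad\check c_t=bF_t^-(b),\qquad\check g_t=\min\{hF_t^-(b),\,hF_t^+(b)\}.$$

These functions are independent of the logged values and satisfy Assumption 1. Between consecutive observed competing bids, $\hat r_t$ is nonincreasing in $b$, while $\check c_t$ and $\check g_t$ are nondecreasing. The maximum in (5) is therefore attained at $\bot$, at $0$, or at an observed competing bid.

**Errors.** If $x,x'\ge0$ and $|\sqrt x-\sqrt{x'}|\le2\sqrt\chi$, then for every $\beta\in(0,1]$,

$$|x-x'|\le4\sqrt{\chi x}+4\chi\le\beta x+8\chi/\beta.\tag{9}$$

On the good event, (9) applies to $F(b)$ and $F_t^\pm(b)$ in either order.

For the ROI error, let $x$ be the endpoint that defines $\check g_t$, take $\beta=\alpha$, and multiply (9) by $|h|\le G$. This gives $g-\check g_t\le\alpha|\check g_t|+8G\chi_t/\alpha$. Hence

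$$\mathcal D_g^\alpha(t)\le8GH/\alpha+2GpT .$$

Together with $1/m\le2T/(n+T)$, Theorem 1(a) yields the violation bound.

For the cost error, take $x=F(b)$. The expected total cost is at most $2B$, so $\mathcal D_c\le2\beta B+8H/\beta+pT$. The choice $\beta=\min\{1,\sqrt{H/B}\}$ gives $\mathcal D_c=O(\sqrt{BH}+H)$.

For the reward error, we may assume that the expected total reward is at most $T\nu^*$, since otherwise the regret is negative. Taking $x=F(b)$ and $\beta=\alpha$ gives $\mathcal D_r\le\alpha T\nu^*+8H/\alpha+pT$.

Substitute these bounds into Theorem 1(a), and use $H=\tilde O(1)$, $B\le T$ and $1/\alpha\le\sqrt T$. This gives the regret bound. ∎
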